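# OPTIMAL OVER-RELAXATION OF ALTERNATING PROJECTIONS, WITH ALGORITHMS FOR SPLIT FEASIBILITY AND SPLIT COMMON NULL POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

*Abstract.* We show that over-relaxation alone, without momentum, anchor or averaging, makes alternating projections onto two intersecting closed convex sets worst-case optimal. Start in one set, at distance $d_0$ from the intersection, and use the relaxation parameters $2(k+1)/(k+2)$. Then the $k$-th projected point is within $d_0/(k+1)$ of the other set. In high dimension, no deterministic method using $k$ projections guarantees more. Under linear regularity, the Chebyshev bound and Young's rate for successive over-relaxation also hold for convex sets, with the same constants as for subspaces.

For consistent split feasibility problems we obtain the exact minimax residual $\|A\|d_0/(2n+1)$ when $\|A\|$ is known. A variant that does not use $\|A\|$ comes asymptotically within any prescribed factor greater than one of this bound. For general maximal monotone operators we obtain the residual $O(1/N)$ at a prescribed horizon $N$, using linear solves and resolvent parameters that depend on $N$ but not on $\|A\|$.

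*Keywords and phrases:* Split common null point problem, alternating projections, over-relaxation, operator norm, optimal rate.

*Mathematics subject classification (2020):* 47J25, 47H05, 65K05, 90C25.

## 1. Introduction

Let $H_1,H_2$ be real Hilbert spaces, $A:H_1\to H_2$ a bounded linear operator, and $B_1,B_2$ maximal monotone operators on $H_1,H_2$. The split common null point problem of Byrne et al. [7] is to

$$\text{find } x \text{ such that } 0\in B_1x \text{ and } 0\in B_2(Ax). \tag{1.1}$$

When $B_1,B_2$ are the normal cones of closed convex sets $C,Q$, it is the split feasibility problem of Censor and Elfving [8]:

$$\text{find } x\in C \text{ such that } Ax\in Q. \tag{1.2}$$

We denote the solution set by $\Pi$ and assume throughout that it is nonempty.

Byrne's CQ algorithm [6] for (1.2) needs a bound on $\|A\|$. López et al. [19] and Wang [24] replaced this bound by quotients computed at the current point. For (1.1), Dilshad, Akram and Ahmad [9] studied

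$$x_{n+1}=x_n-\gamma_n(a_n+A^*b_n),\qquad a_n=(I-J_\lambda^{B_1})x_n,\quad b_n=(I-J_\lambda^{B_2})Ax_n,$$

where $J_\lambda^B=(I+\lambda B)^{-1}$. With the step used in their proofs, $\gamma_n=(\|a_n\|^2+\|b_n\|^2)/\|a_n+A^*b_n\|^2$, their estimates give the order $n^{-1/2}$ for the best residual. These works improve an iteration by choosing its step lengths. We ask how far such a choice can go.

The basic case is that of two closed convex sets $K_0,K_1$ with $S=K_0\cap K_1\ne\emptyset$. Write $K_k$ for $K_0$ or $K_1$ according to the parity of $k$. The relaxed projection method [13, 3] is

$$p_k=P_{K_k}z_k,\qquad z_{k+1}=z_k-\rho_k(z_k-p_k). \tag{1.3}$$

For subspaces, (1.3) is a two-block form of successive over-relaxation, whose theory is due to Young [25] and Golub and Varga [12]. Fält and Giselsson found the optimal constant parameter for two subspaces [10]. They extended the rate locally to smooth manifolds, and to convex sets having a finite identification property [11]. Exact minimax values of the Douglas–Rachford residual for affine subspaces are given in [27].

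Experience with gradient descent suggests that the linear theory should fail for general convex data. Chebyshev steps give the rate $n^{-2}$ on quadratics. On smooth convex functions, predetermined steps give the silver rate $n^{-1.2715\ldots}$ of Altschuler and Parrilo [2], and they cannot do better, as Jeong and Hong [15] showed after work of Ma and Chen [20]. See [1, 26] for adaptive steps and unknown smoothness constants. The projected silver method of Bok and Altschuler [5] relaxes one of the two projections in (1.3), and gives the order $k^{-0.6357\ldots}$ for the distance to the other set. The order $k^{-1}$ is known for methods that add momentum [4, 14] or an anchor [18, 16].

Motivated by these results, we show that the linear theory survives without any loss when *both* projections are relaxed. Let $z_0\in K_0$ and $d_0=d(z_0,S)$.

1. The parameters $\rho_k=2(k+1)/(k+2)$ give $d(p_k,K_{k+1})\le d_0/(k+1)$ for every $k$ (Theorem 2.1).
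2. If the sets are linearly regular with a known constant, an explicit schedule of length $N$ gives the Chebyshev bound (Theorem 2.2). Under linear regularity, every constant $\rho\in[1,2)$ converges at least at Young's rate (Theorem 2.3). No smoothness of the sets is needed.
3. In high dimension, the bounds of Theorems 2.1 and 2.2 are exactly minimax among deterministic methods that access the sets through projections (Theorem 2.4).

We then apply these results in $H_1\times H_2$. Theorem 2.5 treats (1.1) without $\|A\|$, using a linear solve and horizon-dependent resolvent parameters. Theorem 2.6 treats (1.2) without linear solves and, for known $\|A\|$, gives the residual $\|A\|d(x_0,\Pi)/(2n+1)$. This equals the lower bound for linear equations, which goes back to Nemirovsky [21]. The bounds that follow from [4], [14] and [18] are asymptotically larger by the factors $4$, $2\sqrt2$ and $2$. Theorem 2.7 removes the knowledge of $\|A\|$, at the cost of a factor that is asymptotically as close to one as desired.

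Several devices are borrowed. The weights of Lemma 2.2 come from Chebyshev semi-iteration [12]. A modified last step appears in the method of Kim and Fessler [17]. The product space formulation is in the spirit of Pierra [23], and the dilation behind Algorithm 2.3 is that of O'Connor and Vandenberghe [22]. The lower bounds use the resisting oracle technique of [21]. The main new ingredient is inequality (2.6).

We recall that $\langle z-P_Kz,\,P_Kz-y\rangle\ge0$ for every $y$ in a closed convex set $K$.

**DEFINITION 1.1.** A sequence $\{z_k\}$ is *Fejér monotone* with respect to $S$ if $\|z_{k+1}-\bar z\|\le\|z_k-\bar z\|$ for all $k$ and all $\bar z\in S$.

**LEMMA 1.1.** [3] *Let $\{z_k\}$ be Fejér monotone with respect to a nonempty closed convex set $S$.*

*(i) If all its weak cluster points lie in $S$, then it converges weakly to a point of $S$.*

*(ii) If $d(z_k,S)\to0$, then it converges strongly to some $z^*\in S$, and $\|z_k-z^*\|\le2d(z_k,S)$.*

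**DEFINITION 1.2.** Let $0<s<1$, and let $U$ be the closed ball with centre $P_Sz_0$ and radius $d_0$. The pair $(K_0,K_1)$ is *$s$-regular* if

$$d(p,K_1)\ge s\,d(p,S)\qquad\text{for all }p\in K_0\cap U.$$

Every boundedly linearly regular pair [3] is $s$-regular for some $s$. Two lines meeting at an acute angle $\theta$ are $(\sin\theta)$-regular.

## 2. Main results

We first prove three lemmas. Put $\beta_k=\rho_k-1\ge0$, and consider sequences in a real Hilbert space such that

$$z_k=p_k+\nu_k,\qquad z_{k+1}=p_k-\beta_k\nu_k,\qquad \nu_0=0. \tag{2.1}$$

We assume that, for a nonempty closed convex set $S$ and all $k\ge0$,

$$\langle\nu_k,p_k-\bar z\rangle\ge0\quad(\bar z\in S),\qquad \langle\beta_k\nu_k-\nu_{k+2},\,p_k-p_{k+2}\rangle\ge0. \tag{2.2}$$

Iteration (1.3) with $z_0\in K_0$ satisfies these conditions, because $p_k$ and $p_{k+2}$ are projections onto the same set. Define

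$$q_k=p_k-p_{k+1}=\nu_{k+1}+\beta_k\nu_k,\quad E_k=\|q_k\|^2,\quad t_k=\langle\nu_k,q_k\rangle,\quad T_k=\beta_kt_k, \tag{2.3}$$

and let $d_k=d(p_k,S)$.

**LEMMA 2.1.** *Assume (2.1) and (2.2). For all $k\ge0$, $\bar z\in S$ and $a\ge0$,*

$$\|p_{k+1}-\bar z\|^2\le\|p_k-\bar z\|^2+2T_k-E_k, \tag{2.4}$$

$$\|p_{k+1}-aq_k-\bar z\|^2\le\|p_{k+1}-\bar z\|^2+2aT_k+a^2E_k, \tag{2.5}$$

$$E_{k+1}+(1-\beta_{k+1})t_{k+1}\le\beta_{k+1}E_k+(1-\beta_{k+1})T_k, \tag{2.6}$$

$$\|z_{k+1}-\bar z\|^2+(1-\beta_k^2)\|\nu_k\|^2\le\|p_k-\bar z\|^2+\|\nu_k\|^2\le\|z_k-\bar z\|^2. \tag{2.7}$$

*Proof.* By (2.2) and (2.3),

$$\langle q_k,p_{k+1}-\bar z\rangle=\langle\nu_{k+1},p_{k+1}-\bar z\rangle+\beta_k\langle\nu_k,p_k-\bar z\rangle-T_k\ge-T_k.$$

Expanding $\|(p_{k+1}-\bar z)+q_k\|^2$ and $\|(p_{k+1}-\bar z)-aq_k\|^2$ gives (2.4) and (2.5).

Next, $\beta_k\nu_k-\nu_{k+2}=q_k-q_{k+1}-(1-\beta_{k+1})\nu_{k+1}$ and $p_k-p_{k+2}=q_k+q_{k+1}$. Since $\langle\nu_{k+1},q_k\rangle=E_k-T_k$, the second condition in (2.2) reads

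$$0\le E_k-E_{k+1}-(1-\beta_{k+1})(E_k-T_k+t_{k+1}).$$

This is (2.6). Finally, (2.7) follows by expanding the squares with (2.1) and using the first condition in (2.2). $\square$

Taking $\bar z=P_Sp_k$ in (2.4), we get

$$d_{k+1}^2\le d_k^2+2T_k-E_k. \tag{2.8}$$

For $\omega\ge0$ put

$$u_k=\frac{\sinh((k+1)\omega)}{\sinh\omega},\qquad \tau_k=\cosh(k\omega),$$

with $u_k=k+1$ when $\omega=0$. The addition formulas give

$$u_{k+1}^2-1=u_ku_{k+2},\qquad u_{k+2}-u_k=2\tau_{k+2},\qquad u_{k+1}\tau_{k+3}+1=u_{k+2}\tau_{k+2}. \tag{2.9}$$

**LEMMA 2.2.** *Assume (2.1) and (2.2), and let $\beta_i=u_{i-1}/u_{i+1}$ for $0\le i\le k$. Put $G_i=2u_i\tau_{i+2}T_i+u_i^2E_i$. Then*

$$\|p_{k+1}-\bar z\|^2+G_k\le\|p_0-\bar z\|^2\quad(\bar z\in S),\qquad d_{k+1}^2+G_k\le d_0^2.$$

*Proof.* Since $T_0=0$ and $u_0=1$, we have $G_0+2T_0-E_0=0$. Let $i<k$. Then $\beta_{i+1}=u_i/u_{i+2}$ and $1-\beta_{i+1}=2\tau_{i+2}/u_{i+2}$. By (2.9) and (2.6),

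$$\begin{aligned}G_{i+1}+2T_{i+1}-E_{i+1}&=u_iu_{i+2}E_{i+1}+2u_{i+2}\tau_{i+2}T_{i+1}\\&=u_iu_{i+2}\,[E_{i+1}+(1-\beta_{i+1})t_{i+1}]\\&\le u_iu_{i+2}\,[\beta_{i+1}E_i+(1-\beta_{i+1})T_i]=G_i.\end{aligned}$$

Hence $G_k+\sum_{i=0}^k(2T_i-E_i)\le0$. Summing (2.4) gives the first claim, and summing (2.8) gives the second. $\square$

The next lemma shows that Definition 1.2 is symmetric in the two sets.

**LEMMA 2.3.** *If $(K_0,K_1)$ is $s$-regular, then $d(p',K_0)\ge s\,d(p',S)$ for all $p'\in K_1\cap U$.*

*Proof.* We may assume that $p'\notin S$ and, after a translation, that $P_Sp'=0$. Let $p=P_{K_0}p'$. Both $0$ and $p$ lie in $U$, since the two projections are nonexpansive and fix the centre of $U$. If $\langle p,p'\rangle\le0$, then $\|p'-p\|\ge\|p'\|$ and we are done.

Otherwise, let $\varphi<\pi/2$ be the angle between $p$ and $p'$. For small $t>0$ put $y=P_S(tp)$ and $w=tp-y$. Then $\|y\|,\|w\|\le t\|p\|$. Also $\langle w,p'\rangle\ge t\langle p,p'\rangle$, because $\langle y,p'\rangle\le0$. Thus $\|w\|$ has exact order $t$, and the angle between $w$ and $p'$ is at most $\varphi$.

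The number $t'=\langle w,p'\rangle/\|p'\|^2$ is positive and $O(t)$, so $y+t'(p'-y)\in K_1$. Regularity at $tp\in K_0\cap U$ gives

$$s\|w\|\le\|w-t'p'\|+t'\|y\|\le\|w\|\sin\varphi+O(t^2).$$

Letting $t\to0$, we find $s\le\sin\varphi$. Therefore $\|p'-p\|\ge\|p'\|\sin\varphi\ge s\|p'\|$. $\square$

**ALGORITHM 2.1.** Let $K_0,K_1$ be closed convex sets in a real Hilbert space with $S=K_0\cap K_1\neq\emptyset$. Choose $z_0\in K_0$.

*Step 1.* Given $z_k$, compute $p_k=P_{K_k}z_k$.

*Step 2.* Put $z_{k+1}=z_k-\rho_k(z_k-p_k)$ and return to Step 1.

Since $p_0=z_0$, the point $p_k$ costs $k$ projections. For $a\ge0$ and $\bar z=P_Sp_{k+1}$, the point $(\bar z+ap_k)/(1+a)$ lies in $K_k$. Hence (2.5) gives

$$(1+a)^2\,d(p_{k+1},K_k)^2\le d_{k+1}^2+2aT_k+a^2E_k. \tag{2.10}$$

**THEOREM 2.1.** *In Algorithm 2.1 let $\rho_k=2(k+1)/(k+2)$. Then, for every $k\ge1$,*

$$p_k\in K_k,\qquad d(p_k,K_{k+1})\le\frac{d_0}{k+1},\qquad\|p_k-p_{k-1}\|\le\frac{2d_0}{k}. \tag{2.11}$$

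*The sequence $\{z_k\}$ is Fejér monotone with respect to $S$, and $\{z_k\}$ and $\{p_k\}$ converge weakly to the same point of $S$.*

*Proof.* Here $\beta_k=k/(k+2)$. So Lemma 2.2 applies with $\omega=0$ and $G_{k-1}=2kT_{k-1}+k^2E_{k-1}$. By (2.10) at the index $k-1$, with $a=k$,

$$(k+1)^2d(p_k,K_{k+1})^2\le d_k^2+G_{k-1}\le d_0^2.$$

Let $\bar z=P_Sz_0$. In the same way, (2.5) and Lemma 2.2 give

$$\|p_k-kq_{k-1}-\bar z\|^2\le\|p_0-\bar z\|^2. \tag{2.12}$$

By (2.7), $\{z_k\}$ is Fejér monotone and $\|p_k-\bar z\|,\|\nu_k\|\le d_0$. Hence $k\|q_{k-1}\|\le2d_0$, which completes (2.11).

Since $1-\beta_k^2\ge1/(k+1)$, inequality (2.7) shows that $\sum_k\|\nu_k\|^2/(k+1)<\infty$. Moreover,

$$\|\nu_{k+1}\|\ge\beta_k\|\nu_k\|-\|q_k\|\ge\|\nu_k\|-\frac{4d_0}{k+1}.$$

Suppose that $\|\nu_k\|\ge2\varepsilon>0$, and put $\delta=\varepsilon/(4d_0)$. Then $\|\nu_j\|\ge\varepsilon$ for $k\le j\le k+\delta(k+1)$. These indices contribute at least $\varepsilon^2\delta/(1+\delta)$ to the series, so this happens for only finitely many $k$. Thus $\nu_k\to0$.

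Since also $q_k\to0$, every weak cluster point of $\{z_k\}$ lies in both sets. Lemma 1.1(i) completes the proof. $\square$

**THEOREM 2.2.** *Let $(K_0,K_1)$ be $s$-regular, let $\tanh\omega=s$, and fix $N\ge1$. In Algorithm 2.1 take*

$$\rho_k=1+\frac{u_{k-1}}{u_{k+1}}\quad(0\le k\le N-2),\qquad\rho_{N-1}=1+\frac{u_{N-2}}{\tau_N}.$$

*Only the last parameter can exceed $2$. Then*

$$d(p_N,S)\le\frac{d_0}{\cosh(N\omega)}.$$

*Proof.* For $N=1$, (2.8) gives $d_1^2\le d_0^2-E_0\le(1-s^2)d_0^2$, as required.

Let $N\ge2$, and put $k=N-2$, $u=u_k$ and $\tau=\tau_N$. We have $u+\tau=(u_k+u_{k+2})/2=\sinh(N\omega)/s$, so $s^2(u+\tau)^2=\tau^2-1$. By (2.7), $p_{k+1}\in U$. The point $(up_k+\tau p_N)/(u+\tau)$ lies in $K_k$. Regularity and Lemma 2.3 therefore give

$$(\tau^2-1)d_{k+1}^2\le\|uq_k-\tau q_{k+1}\|^2.$$

Since $\beta_{k+1}=u/\tau$, inequality (2.8) gives

$$\tau^2d_N^2\le\tau^2d_{k+1}^2+2u\tau t_{k+1}-\tau^2E_{k+1}.$$

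Combining the two, we obtain

$$\tau^2d_N^2\le d_{k+1}^2+u^2E_k+2u\tau\big(t_{k+1}-\langle q_k,q_{k+1}\rangle\big).$$

The last bracket equals $-\beta_k\langle\nu_k,q_{k+1}\rangle$. It is at most $T_k$, because $\langle\nu_k,q_k+q_{k+1}\rangle=\langle\nu_k,p_k-p_{k+2}\rangle\ge0$. Hence $\tau^2d_N^2\le d_{k+1}^2+G_k\le d_0^2$ by Lemma 2.2. $\square$

**THEOREM 2.3.** *Let $(K_0,K_1)$ be $s$-regular, put $c=\sqrt{1-s^2}$, and use a constant $\rho_k=\rho\in[1,2)$ in Algorithm 2.1. Let $r$ be the largest modulus of a root of $X^2-\rho cX+\rho-1$. Then $\{z_k\}$ and $\{p_k\}$ converge strongly to some $z^*\in S$, and*

$$\limsup_{k\to\infty}\|p_k-z^*\|^{1/k}\le\limsup_{k\to\infty}\|z_k-z^*\|^{1/k}\le r.$$

*In particular, $\rho=2/(1+s)$ gives the rate $r^2=(1-s)/(1+s)$ per pair of projections.*

*Proof.* Put $\beta=\rho-1$, $a_0=2\beta/(1-\beta)$ and $F_k=E_k+(1-\beta)t_k$. Inequality (2.6) says that $F_{k+1}\le\beta F_k$. Thus $F_k\le\beta^kE_0$.

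We have $2T_k=a_0(F_k-E_k)$, and all $p_k$ lie in $U$ by (2.7). So (2.8), (2.10) and Lemma 2.3 give, for every $a\ge0$,

$$d_{k+1}^2+(1+a_0)E_k\le d_k^2+a_0F_k, \tag{2.13}$$

$$\big((1+a)^2s^2-1\big)d_{k+1}^2\le a(a-a_0)E_k+aa_0F_k. \tag{2.14}$$

The discriminant of the quadratic is $(1-\beta)^2\big(1-(1+a_0)^2s^2\big)$.

*Case 1: $(1+a_0)s>1$.* Here $r=\sqrt\beta$, and (2.14) with $a=a_0$ gives $d_k=O(r^k)$.

*Case 2: $(1+a_0)s<1$.* Here $r$ is a real root and $\beta<r^2<1$. Put $m=rc$, so that $(1+\beta)m=r^2+\beta$, and take $a=m/(1-m)$. Then

$$a-a_0=\frac{r^2-\beta}{(1-m)(1-\beta)}>0,\qquad \chi:=\frac{1+a_0}{a(a-a_0)}=\frac{(1+\beta)(1-m)^2}{m(r^2-\beta)}.$$

Using $s^2=1-m^2/r^2$, we find

$$\chi\big((1+a)^2s^2-1\big)=\frac{(1+\beta)(2-m-m/r^2)}{r^2-\beta}=\frac{1-r^2}{r^2}.$$

Adding $\chi$ times (2.14) to (2.13) gives

$$r^{-2}d_{k+1}^2\le d_k^2+a_0(1+\chi a)\beta^kE_0.$$

Since $\beta<r^2$, we again have $d_k=O(r^k)$.

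In both cases, (2.13) gives $\|q_k\|=O(r^k)$. From $\|\nu_{k+1}\|\le\beta\|\nu_k\|+\|q_k\|$ and $\beta<r$, we get $\|\nu_k\|=O(r^k)$. Hence $d(z_k,S)=O(r^k)$, and the claim follows from Lemma 1.1(ii) and (2.7).

Finally, if $(1+a_0)s=1$, apply Case 2 with $s'<s$ and let $s'\to s$. $\square$

Now we show that the first two theorems cannot be improved, even by methods with unlimited memory.

**THEOREM 2.4.** *Let $N\ge1$, and let the space have dimension at least $2N+2$. Consider a deterministic method that accesses $K_0,K_1$ only through $N$ projections of points of its choice and then returns $\hat x$. For each statement below there are closed affine subspaces, with $z_0=0\in K_0$ and $d_0=1$, for which it holds.*

*(i) $d(\hat x,K_0)+d(\hat x,K_1)\ge1/(N+1)$.*

*(ii) For a prescribed $s=\tanh\omega\in(0,1)$, the pair is $s$-regular and $d(\hat x,S)\ge1/\cosh(N\omega)$.*

*Proof.* Let $\Gamma$ be a positive definite tridiagonal matrix with unit diagonal, indexed by $0,\dots,N$. Given orthonormal vectors $e_0,\dots,e_N$, its Cholesky factor defines vectors $a_0=e_0$ and $a_i\in\operatorname{span}\{e_{i-1},e_i\}$ with Gram matrix $\Gamma$. Fix a scalar $b$ and put $\ell_i(x)=\langle a_i,x\rangle-b\delta_{i0}$. Let

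$$K_0=\{x:\ell_i(x)=0\text{ for odd }i\},\qquad K_1=\{x:\ell_i(x)=0\text{ for even }i\}.$$

The $a_i$ of one parity are orthonormal, so each projection is $x-\sum\ell_i(x)a_i$, summed over that parity. If $x\perp e_j,\dots,e_N$, this expression involves only $x$ and $e_0,\dots,e_j$.

When the $(j+1)$-th query is made, choose $e_j$ orthogonal to the earlier $e_i$ and to all queries so far. At the end, choose $e_N$ orthogonal to the earlier $e_i$, all queries and $\hat x$. The answers are then consistent with the final sets, and $\hat x\perp e_N$.

(i) Take $a_i=(e_i-e_{i-1})/\sqrt2$ for $i\ge1$, and $b=(N+1)^{-1/2}$. Then $P_S0=b\sum e_i$ has norm one. From $e_N=a_0+\sqrt2\sum_{i\ge1}a_i$ we get

$$\ell_0(\hat x)+\sqrt2\sum_{i\ge1}\ell_i(\hat x)=-b.$$

In each parity class the squared coefficients sum to at most $N+1$. By the Cauchy–Schwarz inequality, $b\le\sqrt{N+1}\,\big(d(\hat x,K_0)+d(\hat x,K_1)\big)$.

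(ii) Put $c=1/\cosh\omega$, $m_0=m_N=1$, and $m_i=2$ otherwise. Let $\Gamma=I-cW$, where the only nonzero entries of $W$ are $W_{i,i+1}=W_{i+1,i}=(m_im_{i+1})^{-1/2}$. The matrix $W$ is the normalized adjacency matrix of a path, so $\|W\|=1$.

The vector $\alpha_i=\sqrt{m_i}\cosh(i\omega)$ satisfies $(\Gamma\alpha)_i=0$ for $i<N$. Thus $f=\sum\alpha_ia_i$ is a nonzero multiple of $e_N$. By symmetry, $f'=\sum\alpha_{N-i}a_i$ has the same norm as $f$ and is orthogonal to $a_1,\dots,a_N$. Choose $b=\langle a_0,f'\rangle/\|f'\|$. Then $S=f'/\|f'\|+\{a_0,\dots,a_N\}^\perp$ and $d_0=1$. Moreover,

$$d(\hat x,S)\ge\frac{\langle f',f\rangle}{\|f'\|^2}=\frac{\alpha_0\langle f',a_0\rangle}{\alpha_N\langle f',a_0\rangle}=\frac1{\cosh(N\omega)}.$$

To check regularity, let $p\in K_0$. Write $v=p-P_Sp=v_o+v_e$, with $v_o$ and $v_e$ in the spans of the odd and even $a_i$. Since $|\langle v_o,v_e\rangle|\le c\|v_o\|\|v_e\|$, we have $\|v\|\ge s\|v_e\|$. Since $v\perp v_o$, we have $\|v\|^2=\langle v,v_e\rangle\le d(p,K_1)\|v_e\|$. Hence $d(p,K_1)\ge s\|v\|$. $\square$

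We return to problem (1.1). Let $B=B_1\times B_2$ on $H_1\times H_2$, and let $V$ be the graph of $A$. The resolvent of $B$ acts componentwise, and $P_V(x,y)=(x',Ax')$ with $x'=(I+A^*A)^{-1}(x+A^*y)$.

**ALGORITHM 2.2.** Choose $x_0\in H_1$ and $\Lambda>0$, and put $z_0=(x_0,Ax_0)$.

*Step 1.* Compute $p_k=P_Vz_k$ if $k$ is even, and $p_k=J^B_{\Lambda/k}z_k$ if $k$ is odd.

*Step 2.* Put $z_{k+1}=z_k-\frac{2(k+1)}{k+2}(z_k-p_k)$ and return to Step 1.

**THEOREM 2.5.** *Write $p_{2N}=(x_N,Ax_N)$ and $R^2=\min_{x\in\Pi}(\|x_0-x\|^2+\|Ax_0-Ax\|^2)$. Fix $\lambda>0$ and $N\ge1$, and take $\Lambda=2\lambda N^2$. Then*

$$\big(\|(I-J_\lambda^{B_1})x_N\|^2+\|(I-J_\lambda^{B_2})Ax_N\|^2\big)^{1/2}\le\frac{\sqrt2\,R}{N}.$$

*For problem (1.2) the algorithm does not depend on $\Lambda$, and the left side is at most $R/(2N+1)$ for every $N$.*

*Proof.* Let $S=V\cap B^{-1}(0)$, so that $d_0=R$. For even $k$ we have $\nu_k\perp V$, and (2.2) holds with equality. For odd $k$, write $\nu_k=(\Lambda/k)b_k$ with $b_k\in Bp_k$. Then

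$$\beta_k\nu_k-\nu_{k+2}=\frac{\Lambda}{k+2}(b_k-b_{k+2}),$$

so (2.2) follows from monotonicity.

The proof of (2.12) used only (2.1) and (2.2). With (2.7), it gives $\|q_{k-1}\|\le2R/k$ and $\|\nu_k\|\le R$. Thus $e=p_{2N}-p_{2N-1}$ and $b=\lambda b_{2N-1}$ both have norm at most $R/N$.

Let $w=(I-J_\lambda^B)p_{2N}$. Monotonicity gives $\langle w-b,e-w\rangle\ge0$. Therefore

$$\|w\|^2\le\langle w,e+b\rangle-\langle b,e\rangle\le\tfrac12\|w\|^2+\tfrac12\big(\|e\|^2+\|b\|^2\big),$$

which proves the first claim. The second is Theorem 2.1 with $K_0=V$ and $K_1=C\times Q$. $\square$

For (1.2), the linear solve can be avoided.

**ALGORITHM 2.3.** Choose $x_0\in C$ and $L>0$, and put $h_0=0\in H_2$. For $n\ge1$:

*Step 1.* Compute

$$\zeta_n=A(x_{n-1}-A^*h_{n-1})+Lh_{n-1},\qquad v_n=\frac{\zeta_n-P_Q\zeta_n}{L},\qquad\tilde x_n=x_{n-1}-\rho_{2n-1}A^*v_n.$$

*Step 2.* Compute the output $y_n=P_C\tilde x_n$, and put

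$$x_n=\tilde x_n-\rho_{2n}(\tilde x_n-y_n),\qquad h_n=(1-\rho_{2n})(h_{n-1}-\rho_{2n-1}v_n).$$

The vector $A^*h_n$ is obtained from $A^*h_{n-1}$ and $A^*v_n$. So an iteration uses each of $A$, $A^*$, $P_C$ and $P_Q$ once. If $AA^*=LI$, then $\zeta_n=Ax_{n-1}$, and the method is the CQ algorithm with both half-steps over-relaxed.

**THEOREM 2.6.** *Consider problem (1.2), and let $L\ge\|A\|^2$ and $d_0=d(x_0,\Pi)$.*

*(i) With $\rho_k=2(k+1)/(k+2)$, the points $y_n\in C$ converge weakly to a solution, and*

$$d(Ay_n,Q)\le\frac{\sqrt L\,d_0}{2n+1}\qquad(n\ge1). \tag{2.15}$$

*(ii) Suppose that $0<\mu<\sqrt L$ and $d(Ax,Q)\ge\mu\,d(x,\Pi)$ for all $x\in C$ with $\|x-P_\Pi x_0\|\le d_0$. Let $\tanh\omega=\mu/\sqrt L$. The schedule of Theorem 2.2 with $N=2n$ gives $d(y_n,\Pi)\le d_0/\cosh(2n\omega)$. The constant parameter $\rho=2\sqrt L/(\sqrt L+\mu)$ gives $y_n\to x^*\in\Pi$, with*

$$\limsup_{n\to\infty}\|y_n-x^*\|^{1/n}\le\frac{\sqrt L-\mu}{\sqrt L+\mu}.$$

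*(iii) Let $H_1,H_2$ be infinite-dimensional and $n\ge1$. Consider a deterministic method that knows $C$, $Q$ and $L$, and accesses $A$ through finitely many applications of $A$ and at most $n$ of $A^*$. On some problem with $\|A\|^2\le L$ and $d_0=1$, its output satisfies $d(A\hat x,Q)\ge\sqrt L/(2n+1)$.*

*Proof.* Let $D=(LI-AA^*)^{1/2}$ and $\tilde A(x,y)=Ax+Dy$, so that $\tilde A\tilde A^*=LI$. Put $K_0=C\times\{0\}$ and $K_1=\tilde A^{-1}(Q)$. Then $S=\Pi\times\{0\}$, and

$$P_{K_1}z=z-L^{-1}\tilde A^*(I-P_Q)\tilde Az,\qquad d((x,0),K_1)=d(Ax,Q)/\sqrt L.$$

By induction, Algorithm 2.1 started at $(x_0,0)$ produces $z_{2n+1}=(x_n,Dh_n)$ and $p_{2n}=(y_n,0)$. Thus (i) and (ii) follow from Theorems 2.1–2.3, with $s=\mu/\sqrt L$.

For (iii), take orthonormal vectors $e_0,\dots,e_n\in H_1$ and $f_0,\dots,f_n\in H_2$. Put

$$a_0=\sqrt2e_0,\qquad a_i=e_i-e_{i-1}\ \ (0<i<n),\qquad a_n=\sqrt2e_n-e_{n-1},$$

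and $Ax=\frac{\sqrt L}2\sum_i\langle a_i,x\rangle f_i$. The inequality $(\xi-\eta)^2\le2\xi^2+2\eta^2$ gives $\|A\|^2\le L$.

Let $t=(n+\frac12)^{-1/2}$, $x_0=0$, $C=H_1$ and $Q=\{b\}$, where $b=t\sqrt{L/2}\,f_0$. The nearest solution is $t(e_0+\dots+e_{n-1}+e_n/\sqrt2)$, which has norm one.

Fix $f_0$ in advance. At the $j$-th application of $A^*$, choose $e_{j-1}$ orthogonal to the earlier $e_i$ and to all arguments of $A$ so far. At the same time, choose $f_j$ orthogonal to the earlier $f_i$ and to all arguments of $A^*$ so far. Every answer then involves only vectors already chosen. At the end, choose the remaining vectors in the same way, with $e_n\perp\hat x$.

The vector $f=f_0/\sqrt2+f_1+\dots+f_n$ has norm $1/t$, and $A^*f$ is a multiple of $e_n$. Hence

$$\|A\hat x-b\|\ge t\langle b,f\rangle=\frac{\sqrt L\,t^2}{2}=\frac{\sqrt L}{2n+1}.\qquad\square$$

Finally we remove the assumption $L\ge\|A\|^2$. The observation is that a single Rayleigh quotient certifies (2.15), whatever the value of $L$.

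**ALGORITHM 2.4.** Choose $\vartheta>1$ and $x_0\in C$. Put $w_0=(I-P_Q)Ax_0$, and stop if $w_0=0$. Otherwise let $L=\|A^*w_0\|^2/\|w_0\|^2$.

*Step 1.* Run Algorithm 2.3 from $x_0$ with $\rho_k=2(k+1)/(k+2)$. Whenever $n$ is a perfect square, compute

$$w=(I-P_Q)Ay_n,\qquad g=2n(h_{n-1}-v_n)+\frac{2n+1}{L}\,w.$$

*Step 2.* If $\|A^*g\|^2\le L\|g\|^2$, accept $y_n$ and continue the run. Otherwise replace $L$ by $\vartheta^2\|A^*g\|^2/\|g\|^2$ and begin a new run from $x_0$.

**THEOREM 2.7.** *Consider problem (1.2) with $w_0\ne0$, and let $d_0=d(x_0,\Pi)$. Algorithm 2.4 restarts finitely many times, and every accepted point satisfies*

$$d(Ay_n,Q)\le\frac{\vartheta\|A\|d_0}{2n+1},$$

*where $n$ is counted within the current run. If $\hat y_m$ is the last point accepted after a total of $m$ applications of $A^*$, then*

$$\limsup_{m\to\infty}\,(2m+1)\,d(A\hat y_m,Q)\le\vartheta\|A\|d_0.$$

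*For $0<\varepsilon<\|w_0\|$, a point with residual at most $\varepsilon$ is accepted within $1+\frac{6\vartheta^2}{\vartheta-1}\cdot\frac{\|A\|d_0}{\varepsilon}$ applications of $A^*$.*

*Proof.* Let $\bar x=P_\Pi x_0$. From $\|w_0\|^2\le\langle A^*w_0,x_0-\bar x\rangle$, the first value of $L$ satisfies $\|w_0\|/d_0\le\sqrt L\le\|A\|$. Each restart multiplies $\sqrt L$ by more than $\vartheta$ and leaves $\sqrt L\le\vartheta\|A\|$. So there are finitely many restarts.

Fix a run. On $H_1\times H_2$ define the symmetric, possibly indefinite, form

$$[(x,h),(x',h')]=\langle x,x'\rangle+\langle h,(LI-AA^*)h'\rangle,$$

and put $M(x,h)=Ax+(LI-AA^*)h$. Then $[(A^*v,v),z]=\langle v,Mz\rangle$ and $M(A^*v,v)=Lv$. Set $z_0=p_0=(x_0,0)$ and

$$z_{2n-1}=(x_{n-1},h_{n-1}),\qquad\nu_{2n-1}=(A^*v_n,v_n),$$

$$z_{2n}=(\tilde x_n,\ h_{n-1}-\rho_{2n-1}v_n),\qquad p_{2n}=(y_n,0).$$

Define the remaining $p_k$ and $\nu_k$ by $z_k=p_k+\nu_k$. Then (2.1) holds, and $Mp_{2n-1}=P_Q\zeta_n$.

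Let $K_0=C\times\{0\}$ and $K_1=M^{-1}(Q)$. The characterizations of $P_C$ and $P_Q$ give $p_k\in K_k$ and $[\nu_k,p_k-z]\ge0$ for all $z\in K_k$. Hence (2.2) holds for the form $[\cdot,\cdot]$.

The proofs of (2.4)–(2.6), of the first claim of Lemma 2.2, and of (2.12) use bilinearity and symmetry but not positivity. Therefore $Y=p_{2n}-2nq_{2n-1}-(\bar x,0)$ satisfies $[Y,Y]\le d_0^2$. Also,

$$\langle w,MY\rangle=\langle w,Ay_n-A\bar x\rangle+2n\langle w,Ay_n-P_Q\zeta_n\rangle\ge(2n+1)\|w\|^2.$$

The second component of $Z=Y-\frac{2n+1}{L}(A^*w,w)$ is $-g$. So, if $y_n$ is accepted,

$$0\le[Z,Z]\le d_0^2-\frac{(2n+1)^2}{L}\|w\|^2.$$

This is (2.15), and the first claim follows. In the last run, reaching the index $n$ takes $n+O(\sqrt n)$ applications of $A^*$, and the last accepted index is $n-O(\sqrt n)$. This gives the second claim.

For the third, put $\ell=\sqrt L\,d_0/(2\varepsilon)>1/2$. The first square $n\ge\ell$ is at most $(\sqrt\ell+1)^2\le6\ell$. By that index,, and within $12\ell$ applications of $A^*$, the run has either been abandoned or has accepted a point with residual at most $\varepsilon$. The values of $\sqrt L$ over all runs sum to at most $\vartheta^2\|A\|/(\vartheta-1)$. This completes the proof. $\square$

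**EXAMPLE 2.1.** Let $K_0,K_1\subset\mathbb R^2$ be lines through the origin at an acute angle $\theta$, and let $\|z_0\|=1$. The signed lengths $\pi_k$ of the points $p_k$ satisfy

$$\pi_0=1,\qquad\pi_1=\cos\theta,\qquad\pi_{k+1}=\rho_k\cos\theta\;\pi_k-(\rho_k-1)\pi_{k-1}.$$

For constant $\rho$, the characteristic polynomial is that of Theorem 2.3, and the rate $r$ is attained. For $\rho_k=1$ we have $d(p_k,K_{k+1})=\sin\theta\cos^k\theta$. For $\rho_k=2(k+1)/(k+2)$ we have $d(p_k,K_{k+1})=|\sin((k+1)\theta)|/(k+1)$. Table 1 lists the maxima over $\theta$.

| $k$ | $\rho_k=1$ | $\rho_k=2(k+1)/(k+2)$ |
|---|---|---|
| 9 | 0.1968 | 0.1000 |
| 99 | 0.0608 | 0.0100 |
| 999 | 0.0192 | 0.0010 |
| 9999 | 0.0061 | 0.0001 |

*Table 1: Largest value of $d(p_k,K_{k+1})$ over pairs of lines.*

By Theorem 2.1, the last column is also the maximum over all intersecting pairs of closed convex sets with $d_0=1$.

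## 3. Conclusions

For two intersecting closed convex sets, choosing the relaxation parameters is enough to reach the exact worst-case limits of deterministic projection methods. Under linear regularity, Young's rate holds as well. As a consequence, the consistent split feasibility problem with a known bound on $\|A\|$ has the same minimax residual as a linear equation. Without that bound, the same order is attained uniformly, and the constant asymptotically up to any factor $\vartheta>1$.

The split algorithms work in $H_1\times H_2$ and so carry an auxiliary vector. For general maximal monotone operators we used horizon-dependent resolvent parameters, and we claim no accelerated rate for a fixed parameter.

## REFERENCES

[1] *Adaptive gradient descent breaks the silver rate*, arXiv:2612.38130.

[2] J. M. Altschuler and P. A. Parrilo, *Acceleration by stepsize hedging: silver stepsize schedule for smooth convex optimization*, Math. Program., 2025.

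[3] H. H. Bauschke and J. M. Borwein, *On projection algorithms for solving convex feasibility problems*, SIAM Rev. 38, 367–426, 1996.

[4] A. Beck and M. Teboulle, *A fast iterative shrinkage-thresholding algorithm for linear inverse problems*, SIAM J. Imaging Sci. 2, 183–202, 2009.

[5] J. Bok and J. M. Altschuler, *Accelerating proximal gradient descent via silver stepsizes*, arXiv:2412.05497.

[6] C. Byrne, *Iterative oblique projection onto convex sets and the split feasibility problem*, Inverse Probl. 18, 441–453, 2002.

[7] C. Byrne, Y. Censor, A. Gibali and S. Reich, *The split common null point problem*, J. Nonlinear Convex Anal. 13, 759–775, 2012.

[8] Y. Censor and T. Elfving, *A multiprojection algorithm using Bregman projections in a product space*, Numer. Algorithms 8, 221–239, 1994.

[9] M. Dilshad, M. Akram and I. Ahmad, *Algorithms for split common null point problem without pre-existing estimation of operator norm*, J. Math. Inequal. 14, 2020.

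[10] M. Fält and P. Giselsson, *Optimal convergence rates for generalized alternating projections*, Proc. 56th IEEE Conference on Decision and Control, 2017.

[11] M. Fält and P. Giselsson, *Generalized alternating projections on manifolds and convex sets*, J. Nonsmooth Anal. Optim. 5, 2024.

[12] G. H. Golub and R. S. Varga, *Chebyshev semi-iterative methods, successive overrelaxation iterative methods, and second order Richardson iterative methods I, II*, Numer. Math. 3, 147–168, 1961.

[13] L. G. Gubin, B. T. Polyak and E. V. Raik, *The method of projections for finding the common point of convex sets*, USSR Comput. Math. Math. Phys. 7, 1–24, 1967.

[14] U. Jang, S. Das Gupta and E. K. Ryu, *Computer-assisted design of accelerated composite optimization methods: OptISTA*, arXiv:2305.15704.

[15] Y. Jeong and Y. Hong, *Silver rate is sharp for gradient descent*, arXiv:2611.30100.

[16] D. Kim, *Accelerated proximal point method for maximally monotone operators*, Math. Program. 190, 57–87, 2021.

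[17] D. Kim and J. A. Fessler, *Optimized first-order methods for smooth convex minimization*, Math. Program. 159, 81–107, 2016.

[18] F. Lieder, *On the convergence rate of the Halpern-iteration*, Optim. Lett. 15, 405–418, 2021.

[19] G. López, V. Martín-Márquez, F. Wang and H.-K. Xu, *Solving the split feasibility problem without prior knowledge of matrix norms*, Inverse Probl. 28, 085004, 2012.

[20] J. Ma and Y. Chen, *A lower bound for stepsize-based acceleration of gradient descent*, arXiv:2608.10418.

[21] A. S. Nemirovsky, *Information-based complexity of linear operator equations*, J. Complexity 8, 153–175, 1992.

[22] D. O'Connor and L. Vandenberghe, *On the equivalence of the primal-dual hybrid gradient method and Douglas–Rachford splitting*, Math. Program. 179, 85–108, 2020.

[23] G. Pierra, *Decomposition through formalization in a product space*, Math. Program. 28, 96–115, 1984.

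[24] F. Wang, *A new iterative method for the split common fixed point problem in Hilbert spaces*, Optimization 66, 407–415, 2017.

[25] D. Young, *Iterative methods for solving partial difference equations of elliptic type*, Trans. Amer. Math. Soc. 76, 92–111, 1954.

[26] *Stepsize-based acceleration of gradient descent with unknown smoothness constants*, arXiv:2612.49304.

[27] *An exchange law and the cost of unknown angles for Douglas–Rachford projection oracles*, arXiv:2612.48343.
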